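\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dep}{depth}
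\DeclareMathOperator{\clip}{clip}

\title{Guaranteed Depth in Multivariate Regression:\\ PPAD-Hardness and the Worst-Case Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of the robustness guarantee that regression depth offers for \emph{Multivariate Linear Regression (MLR)}. Any $n$ samples with $p$ predictors and $K$ responses admit a fit of depth at least $n/(pK+1)$ in the sense of Mizera. We prove that finding such a fit is PPAD-hard, already for one covariate and an intercept. The transition is narrow: in that case depth $n/(2K+2-\gamma)$ is PPAD-hard for every fixed $\gamma\in(0,1]$, while depth $n/(2K+3)$ reduces to a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$. Unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, the guarantee therefore cannot be reached through local optimization, in contrast to the centerpoint guarantee for location. We also determine, to within two samples, how many outliers break the deepest fit in the worst case. The resulting breakdown point is $1/(pK+1)$.
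\end{abstract}

\section{Introduction}

We consider learning a linear map from predictors $\bx\in\R^p$ to responses $\by\in\R^K$ when some samples may be arbitrary. A classical approach scores a fit by its \emph{depth}, the smallest number of samples that some competing fit fails to improve. A deep fit cannot owe its position to a few outliers. For location this is Tukey's halfspace depth. It was extended to regression with one response by Rousseeuw and Hubert \cite{RH}, and to \emph{Multivariate Linear Regression (MLR)} by Bern and Eppstein \cite{BE} and by Mizera \cite{Miz}. We use Mizera's definition, whose maximizer attains the minimax rate under Huber contamination. Treating the responses separately loses a factor $K$ in the contamination term of that rate \cite{Gao}.

Depth comes with a guarantee that needs no statistical model. Any $n$ points in $\R^d$ have a \emph{centerpoint}, a point of depth at least $n/(d+1)$ \cite{Rado}. Any regression sample has a fit of depth at least $n/(pK+1)$; see \cite{ABET,Miz} for $K=1$ and \cite{Miz} for general $K$. The regression proofs are topological and give no efficient algorithm. Evaluating the depth of a given fit is NP-hard in unbounded dimension \cite{ABET}, but this says nothing about finding a fit that is promised to exist. Bern and Eppstein \cite[Open Problem 7]{BE} asked, for their version of depth, whether meeting the universal guarantee is easier than maximizing the depth.

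For location, much is known. Computing a centerpoint reduces to a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{MMSS}. Here PPAD captures Brouwer fixed points and Nash equilibria \cite{Pap}, PLS captures local search, and their intersection captures gradient descent on bounded domains \cite{FGHS}. Approximate centerpoints can be computed efficiently \cite{CEMST,For}. We know of no earlier hardness result for finding a centerpoint or a fit of guaranteed depth. The nearest result concerns a different existence theorem: finding a ham sandwich cut is PPA-complete \cite{FG}.

In this paper we resolve the question for Mizera's depth. Meeting the guarantee is PPAD-hard even for $p=2$, that is, for fitting a straight line. The case $p=1$ is the centerpoint problem, so a single covariate changes the complexity unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. The hardness comes from the coupling between responses. All $K$ sets of normal equations must hold with the same sample weights, and we make two groups of responses act on each other through these weights like the players of a game.

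We also settle how much contamination the deepest fit tolerates in the worst case. The depth guarantee implies a breakdown point of at least about $1/(pK+1)$ \cite{RH,Miz}. We show that this fraction of outliers does break the estimator on some samples in general position, for all $p\ge1$ and $K\ge2$. Both constructions place the predictors on the moment curve, which \cite{RH} used to build shallow samples with one response.

Section \ref{s2} defines the problem and states the complexity results. Section \ref{s3} treats the breakdown point, and Section \ref{s4} concludes. All proofs are in the Supplementary.

\paragraph{Notational convention.} Vectors and matrices are boldfaced, and a prime denotes the transpose. We write $\langle\bU,\bG\rangle=\mathrm{tr}(\bU'\bG)$, $\be_k$ for the $k$-th unit vector, and $\mathbf 1$ for the vector of ones. The absolute value, the positive part $(\cdot)^+$ and the truncation $\clip(a)=\min\{1,\max\{0,a\}\}$ act entrywise. Throughout, $N\triangleq pK+1$.

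\section{Formulations}\label{s2}

In this section we define the depth, show that its universal guarantee is hard to attain, and show that a slightly weaker guarantee is only a location problem.

\subsection{Multivariate Regression Depth}

We observe $(\bx_i,\by_i)\in\R^p\times\R^K$, $i=1,\ldots,n$, with repetitions allowed. The first coordinate of each $\bx_i$ equals $1$ and serves as the intercept. A fit is a matrix $\bB\in\R^{p\times K}$, with residuals $\br_i=\by_i-\bB'\bx_i$.

\begin{defi}[Regression Depth \cite{Miz,Gao}]
\[
\dep(\bB)\triangleq\min_{\bU\in\R^{p\times K}}\#\{i:\ \langle\bU,\bx_i\br_i'\rangle\ge0\}.
\]
\end{defi}

The matrix $-2\bx_i\br_i'$ is the gradient of the squared error of sample $i$. Hence $\dep(\bB)$ is the minimum, over all competing fits, of the number of samples whose squared error does not strictly decrease.

\begin{thm}[Mizera \cite{Miz}]\label{exist}
Every sample admits a fit with $\dep(\bB)\ge\lceil n/(pK+1)\rceil$.
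\end{thm}

For completeness, the Supplementary gives a short proof that needs no general position assumption.

\subsection{Hardness of the Guarantee}

In the computational problem the samples and the fit are rational, and $K$ is part of the input.

\begin{thm}\label{hard}
Fix $\gamma\in(0,1]$ and let $p=2$. Finding a fit with
\[
\dep(\bB)\ge\frac{n}{2K+2-\gamma}
\]
is PPAD-hard. In particular, taking $\gamma=1$, it is PPAD-hard to find a fit of the depth guaranteed by Theorem \ref{exist}.
\end{thm}

The reduction uses $2K+2$ clusters of equal size. In all but one of them, the first two responses are $t^2$ and $t^3$, where $t$ is the covariate. These two responses force any sufficiently deep fit to be the weighted least squares solution for two weightings with almost disjoint supports. Most clusters come in close pairs. By disjointness, the mass that the first weighting gives to a pair is the absolute value of a linear form in the fitted slopes. The slopes are in turn linear in these masses. The fit thus solves a system of absolute value equations, which is rich enough to encode a Nash equilibrium.

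\subsection{A Location Problem Just Below the Guarantee}

The halfspace depth of a point is the least number of data points in a closed halfspace containing it. Applying this notion to the sufficient statistics of least squares gives a simple counterpart to Theorem \ref{hard}.

\begin{thm}\label{lift}
Regard the pairs $(\bx_i\bx_i',\bx_i\by_i')$ as points of an affine space of dimension $d=pK+p(p+1)/2-1$. If $(\boldsymbol\Sigma,\mathbf M)$ has halfspace depth $h\ge1$ among them, then $\boldsymbol\Sigma\bB=\mathbf M$ is solvable, and every solution has $\dep(\bB)\ge h$.
\end{thm}

By \cite{MMSS}, finding a point of halfspace depth at least $\lceil n/(d+1)\rceil$ among $n$ rational points of $\R^d$ reduces in polynomial time to a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$. For $p=2$ we have $d+1=2K+3$, so Theorems \ref{hard} and \ref{lift} give the following.

\begin{cor}
Let $p=2$. Finding a fit of depth at least $n/(2K+3)$ reduces to a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$. Unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, finding a fit of depth at least $n/(2K+1)$ does not reduce to any problem in PLS. In particular, it then does not reduce to computing a centerpoint.
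\end{cor}

Approximate centerpoints transfer in the same way. For example, the method of \cite{For} reaches nearly half of the centerpoint depth, and so yields a line of depth nearly $n/(4K+6)$.

\section{Performance Guarantees for the Deepest Fit}\label{s3}

In this section we turn from computation to contamination. Let $\hat\bB$ be any estimator that returns a fit of maximum depth. For a given sample, let $m^*$ be the smallest $m$ such that replacing $m$ samples can make $\hat\bB$ arbitrarily large. The \emph{breakdown point} is $m^*/n$. We make the usual assumption on the clean sample.

\begin{ass}\label{gp}
Any $p$ of the vectors $\bx_i$ are linearly independent.
\end{ass}

\begin{thm}\label{bd}
Let $p\ge1$, $K\ge2$, $n\ge pN$ and $h=\lceil n/N\rceil$.
\begin{enumerate}
\item[(i)] Every sample satisfying Assumption \ref{gp} has $m^*\ge h-p+1$.
\item[(ii)] Some sample satisfying Assumption \ref{gp}, in which any $p+K$ of the vectors $(\bx_i,\by_i)$ are linearly independent, has $m^*\le h-p+3$.
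\end{enumerate}
The worst-case breakdown point therefore tends to $1/(pK+1)$ as $n\to\infty$.
\end{thm}

\textbf{Remark:} Part (i) is the standard consequence of Theorem \ref{exist} \cite{RH,Miz}; our contribution is part (ii). The argument for (i) also shows that running deepest regression on each response separately has asymptotic breakdown point at least $1/(p+1)$. Joint estimation thus improves the rate in the Gaussian model of \cite{Gao}, but it loses a factor of order $K$ in worst-case breakdown.

\section{Conclusions}\label{s4}

We showed that the universal depth guarantee for MLR is PPAD-hard to attain, even for a straight line, while a slightly smaller depth reduces to a centerpoint computation. We also determined the worst-case breakdown point of the deepest fit.

Three limits should be stated. First, we prove hardness and do not claim membership in PPAD. Second, for $p=2$, depths above $n/(2K+3)$ and up to $n/(2K+2)$ remain unclassified. Third, the depth of \cite{BE} restricts $\bU$ to rank one and can be larger than Mizera's. Theorem \ref{lift} therefore applies to it, but our proofs of Theorems \ref{hard} and \ref{bd}(ii) do not.

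\begin{thebibliography}{99}\small
\bibitem{ABET} N. Amenta, M. Bern, D. Eppstein and S.-H. Teng. Regression depth and center points. \emph{Discrete Comput. Geom.}, 2000.
\bibitem{BE} M. Bern and D. Eppstein. Multivariate regression depth. \emph{Discrete Comput. Geom.}, 2002. Numbering follows arXiv:cs/9912013.
\bibitem{For} Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.
\bibitem{CEMST} K. Clarkson, D. Eppstein, G. Miller, C. Sturtivant and S.-H. Teng. Approximating center points with iterative Radon points. \emph{Int. J. Comput. Geom. Appl.}, 1996.
\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. \emph{FOCS}, 2022.
\bibitem{FGHS} J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{STOC}, 2021.
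\bibitem{FG} A. Filos-Ratsikas and P. Goldberg. The complexity of splitting necklaces and bisecting ham sandwiches. \emph{STOC}, 2019.
\bibitem{Gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli}, 2020.
\bibitem{MMSS} F. Meunier, W. Mulzer, P. Sarrabezolles and Y. Stein. The rainbow at the end of the line: A PPAD formulation of the colorful Carath\'eodory theorem with applications. \emph{SODA}, 2017.
\bibitem{Miz} I. Mizera. On depth and deep points: A calculus. \emph{Ann. Statist.}, 30:1681--1736, 2002.
\bibitem{Pap} C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem{Rado} R. Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 1946.
\bibitem{RH} P. Rousseeuw and M. Hubert. Regression depth. \emph{J. Amer. Statist. Assoc.}, 1999.
\bibitem{Rub} A. Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM J. Comput.}, 2018.
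\end{thebibliography}

\appendix
\section*{Supplementary}

\section{Proof of Theorem \ref{hard}}

In this proof $\|\cdot\|$ is the $\ell_1$ norm or the matrix norm it induces. The symbol $O(a)$ denotes a scalar or vector of norm at most an absolute constant times $a$.

A \emph{balancing} of $\bB$ is a nonzero weight vector $w\ge0$ with $\sum_iw_i\bx_i\br_i'=\mathbf0$. These are the normal equations of weighted least squares.

\begin{lem}\label{bal}
If $\dep(\bB)>|S|$ for a set $S$ of samples, then $\bB$ has a balancing that vanishes on $S$.
\end{lem}
\begin{proof}
Otherwise $\mathbf0\notin\mathrm{conv}\{\bx_i\br_i':i\notin S\}$. A separating $\bU$ has $\langle\bU,\bx_i\br_i'\rangle<0$ for all $i\notin S$, so $\dep(\bB)\le|S|$.
\end{proof}

\subsection{The fixed point problem}

\begin{lem}\label{fix}
Given rational $\bA\in\R^{m\times m}$, $\bb\in\R^m$ and $\epsilon\in(0,1)$, it is PPAD-hard to find $\bv\in\R^m$ with $\|\bv-\clip(\bA\bv+\bb)\|\le\epsilon$.
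\end{lem}
\begin{proof}
For some rational constant $\epsilon_0>0$, it is PPAD-hard to find an $\epsilon_0$-well-supported equilibrium of a polymatrix game with two actions per player \cite{Rub,DFHM}. Let $v_k$ be the probability that player $k$ takes the first action, and let the affine function $g_k(\bv)$ be that action's payoff advantage. The task is to find $\bv\in[0,1]^m$ with $v_k=1$ whenever $g_k(\bv)>\epsilon_0$ and $v_k=0$ whenever $g_k(\bv)<-\epsilon_0$.

Put $(\bA\bv+\bb)_k=\frac12+g_k(\bv)/\epsilon_0$. Choose $\epsilon$ so that moving $\bv$ by $\epsilon$ changes each $g_k$ by at most $\epsilon_0/2$. Given an approximate fixed point $\bv$, let $\tilde\bv=\clip(\bA\bv+\bb)$. If $g_k(\tilde\bv)>\epsilon_0$, then $g_k(\bv)>\epsilon_0/2$ and so $\tilde v_k=1$. The other case is symmetric.
\end{proof}

Fix such an instance. We split its map into two layers, indexed by a sign $s\in\{+,-\}$ that we identify with $\pm1$. For $\bo=(\bo^1,\bo^2)\in\R^m\times\R^m$, set
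\[
\bC_+\bo=(\bA\bo^1,\bA\bo^1),\quad \bb_+=(\bb,\bb-\mathbf1),\qquad
\bC_-\bo=\big(\tfrac12(\bo^1-\bo^2),\mathbf0\big),\quad \bb_-=(\tfrac12\mathbf1,\mathbf0).
\]
Let $\Lambda=1+\max\{m,\|\bC_\pm\|,\|\bb_\pm\|\}$ and $u=c_*\epsilon/\Lambda^6$, where $c_*>0$ is a sufficiently small rational absolute constant. The maps $F_s(\bo)=|\bC_s\bo+u\bb_s|$ are $\Lambda$-Lipschitz. Since $\clip(a)=\frac12(|a|-|a-1|+1)$,
\begin{equation}\label{comp}
F_-(F_+(\bo))=\big(u\,\clip(\bA\bo^1/u+\bb),\ \mathbf0\big).
\end{equation}

One of the $2m+1$ matrices $\bC_s+\frac{ju}{2m}\mathbf I$, $j=0,\ldots,2m$, is invertible. Call it $\hat\bC_s$, so that $\|\hat\bC_s-\bC_s\|\le u$ and $\|\hat\bC_s\|\le\Lambda$. Put
\[
K=4m+2,\quad N=8m+5,\quad \Gamma=\max\{1,\|\hat\bC_\pm^{-1}\|\},\quad
\delta=\frac{u^2}{\Lambda\Gamma},\quad \eta=\frac{\delta^2}{N\Lambda},\quad H=\frac3{4\delta}.
\]
All these numbers are rational and have polynomial bit length.

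\subsection{The sample}

Write $\bz=(\bz_+,\bz_-)\in\R^{2m}\times\R^{2m}$. We define $N$ \emph{nodes} $(t,\bz)$.
\begin{itemize}
\item There are five \emph{base nodes} $(t,\mathbf0)$, with $t=-2,-1,0,1,2$.
\item For each sign $s$ and each $k\le2m$ there is a \emph{pair} of nodes, with $t=s$, $\bz_s=\be_k$ and $\bz_{-s}=\pm\delta\hat\bC_s^{-1}\be_k$.
\end{itemize}
Let $q=\lceil3(N+1)/\gamma\rceil$. Replace each node by a \emph{cluster} of $q$ points with the same $\bz$, shifting $t$ by offsets in $(0,\eta]$. Use each offset $j\eta/(Nq)$, $j=1,\ldots,Nq$, exactly once, so that all values of $t$ are distinct. Each point gives a \emph{main sample}
\[
\bx=(1,t),\qquad \by=(t^2,t^3,\bz).
\]
Note that $|t|\le3$ and $\|\bz\|\le2$. Finally, add $q$ copies of the \emph{anchor}
\[
\bx=(0,1),\qquad \by=(0,H,\bze),\qquad\text{where }\ \bze_{-s}=s\,u\,\hat\bC_s^{-1}\bb_s.
\]
We have $\|\bze\|\le2\Gamma$.

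The anchor has no intercept, but this is only a choice of coordinates. Replace each $\bx=(x_1,x_2)$ by $(4x_1+x_2,x_2)$, and then divide $(\bx,\by)$ by its first coordinate, which is now positive. The first operation reparametrizes $\bB$ and $\bU$ invertibly. The second multiplies each $\bx_i\br_i'$ by a positive number. Depth is preserved, so we may work in the original coordinates.

There are $n=(N+1)q$ samples, and $N+1=2K+2$. Hence
\[
\frac n{2K+2-\gamma}\ge q+\frac{q\gamma}{N+1}\ge q+3.
\]
It suffices to compute a solution of the problem in Lemma \ref{fix} from any $\bB$ with $\dep(\bB)\ge q+3$.

\paragraph{Moments.} For a signed weighting $\nu$ of the main samples or of the nodes, write $\nu(\phi)=\sum_i\nu_i\phi(t_i,\bz_i)$ and
\[
\cL(\nu)=\big(\nu(1),\nu(t),\ldots,\nu(t^4),\nu(\bz),\nu(t\bz)\big)\in\R^N.
\]
If $\nu$ is a weighting of the main samples, let $\bar\nu$ give each node the total weight of its cluster. Then
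\begin{equation}\label{round}
\cL(\bar\nu)=\cL(\nu)+O(\eta\|\nu\|).
\end{equation}

For a weighting $\bar\nu$ of the nodes, let $\bP_s(\bar\nu),\bD_s(\bar\nu)\in\R^{2m}$ list the sums and the differences of the two weights in each pair at $t=s$. Let $\bZ_s(\bar\nu)=\frac12\bar\nu((1+st)\bz)$. Only the pairs at $t=s$ contribute to $\bZ_s$, so
\begin{equation}\label{PD}
\bP_s=(\bZ_s)_s,\qquad \bD_s=\delta^{-1}\hat\bC_s(\bZ_s)_{-s}.
\end{equation}
Thus $\cL(\bar\nu)$ determines the weights of the pairs. Its first five entries determine the total weight at each of the five values of $t$, and hence the base weights. So $\cL$ is a linear bijection from node weightings to $\R^N$, and
\begin{equation}\label{inv}
\|\bar\nu\|=O(\Lambda/\delta)\,\|\cL(\bar\nu)\|.
\end{equation}

\subsection{Decoding a deep fit}

Let $\dep(\bB)\ge q+3$. Write the residual of a main sample as $(f_1(t),f_2(t),\bz-\bal-\bbe t)$, where
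\[
f_1=t^2-at-a_0,\qquad f_2=t^3-ct-c_0.
\]
The residual of the anchor is then $(-a,H-c,\bze-\bbe)$.

\paragraph{Step 1: a balancing without the anchor.}
At most two main samples have $f_1(t)=0$. By Lemma \ref{bal}, there is a balancing $w$ of total weight $1$ that vanishes on these samples and on all anchors. We compute one by linear programming. Define
\[
\bo_s=\bP_s(\bar w),\qquad \omega=\|\bo_+\|+\|\bo_-\|\le1.
\]
The output of the reduction is $\bv=\bo_-^1/u$. The remaining steps show that it is correct.

Let $\bar t=w(t)$, $V=w((t-\bar t)^2)\le9$ and $\kappa=w(f_1^2)$. Since $f_1$ has no zero on the support of $w$ and $w(f_1)=0$, both $\kappa$ and $V$ are positive. So $\bB$ is the unique least squares fit for the weights $w$.

A least squares slope is a weighted average of chord slopes, so $a,c=O(1)$, and then $a_0,c_0=O(1)$. Also, $\kappa$ is at most the variance of $t^2$ under $w$, which is at most $36V$. Finally,
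\begin{equation}\label{ab}
V\bbe=w((t-\bar t)\bz)=O(1),\qquad \bal=w(\bz)-\bar t\bbe.
\end{equation}

\paragraph{Step 2: all other balancings.}
Since $H-c\ne0$, no balancing is supported on the anchors alone. Normalize an arbitrary balancing so that its main part $\mu$ has total weight $1$, and let $\tau\ge0$ be its total weight on the anchors. Put $\lambda=w-\mu$ and $M_j=\lambda(t^j)$, so that $M_0=0$. Subtracting the normal equations gives
\begin{equation}\label{ne}
\begin{aligned}
\lambda(f_1)&=0, & \lambda(f_2)&=0, & \lambda(\bz-\bal-\bbe t)&=\mathbf0,\\
\lambda(tf_1)&=-\tau a,\quad & \lambda(tf_2)&=\tau(H-c),\quad & \lambda(t(\bz-\bal-\bbe t))&=\tau(\bze-\bbe).
\end{aligned}
\end{equation}

We now use the three-term recurrence for orthogonal polynomials, in explicit form. The polynomial $\ell=(t+a)f_1-f_2$ has degree at most one. The normal equations for $w$ give $w(\ell)=0$ and $w(t\ell)=w(t^2f_1)=\kappa$. Therefore $\ell=(\kappa/V)(t-\bar t)$. By (\ref{ne}), $\lambda(\ell)=-\tau a$. This and (\ref{ne}) yield
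\begin{equation}\label{mom}
\begin{gathered}
M_1=-\tau aV/\kappa,\quad M_2=aM_1,\quad M_3=cM_1,\quad M_4=\tau(H-c)+cM_2+c_0M_1,\\
\lambda(\bz)=M_1\bbe,\qquad \lambda(t\bz)=\tau(\bze-\bbe)+M_1(\bal+a\bbe).
\end{gathered}
\end{equation}
In particular, $\cL(\lambda)$ equals $\tau$ times a vector that depends only on $\bB$ and $w$.

Next, $f_1^2=t\ell-2a\,tf_1+tf_2-a_0f_1$, and $\lambda(t\ell)=(\kappa/V)(a-\bar t)M_1=-\tau a(a-\bar t)$. Because $\mu\ge0$,
\[
\kappa\ \ge\ \lambda(f_1^2)=\tau\,(H-c+a^2+a\bar t)\ \ge\ \tau H/2.
\]
So $\tau=O(\delta\kappa)$, and consequently
\begin{equation}\label{small}
\tau=O(\delta V),\qquad M_1=O(\delta V|a|).
\end{equation}
These bounds hold however small $\kappa$ and $V$ are.

\paragraph{Step 3: almost disjoint supports.}
For each node $j$, Lemma \ref{bal} gives a balancing $(\mu^j,\tau_j)$ that vanishes on cluster $j$. Let $\lambda^j=w-\mu^j$. By (\ref{round}), (\ref{inv}) and (\ref{mom}), there is one node weighting $\xi$ such that
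\[
\bar\lambda^j=\tau_j\xi+O(\Lambda\eta/\delta)=\tau_j\xi+O(\delta/N)\qquad\text{for all }j.
\]
From now on, $\tau$, $\lambda$ and $M_1,\ldots,M_4$ refer to the balancing with the largest $\tau_j$. For every node $j$,
\[
(\bar\lambda_j)^+\le\bar w_j=\bar\lambda^j_j\le\tau(\xi_j)^++O(\delta/N)\le(\bar\lambda_j)^++O(\delta/N).
\]
Summing over the nodes gives
\begin{equation}\label{pos}
\bar w=\bar\lambda^++O(\delta).
\end{equation}

\paragraph{Step 4: the pairs compute absolute values.}
By (\ref{round}), (\ref{ab}) and (\ref{mom}),
\begin{equation}\label{Z}
\bZ_s(\bar\lambda)=\frac s2\Big[\tau\bze-\big(\tau-(s+a-\bar t)M_1\big)\bbe+M_1w(\bz)\Big]+O(\eta).
\end{equation}
By (\ref{ab}) and (\ref{small}), this vector is $O(\delta\Gamma)$. Hence $\bP_s(\bar\lambda)=O(u^2)$. If two numbers have sum $P$ and difference $D$, the sum of their positive parts is within $|P|$ of $|D|/2$. So (\ref{pos}) gives
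\begin{equation}\label{abs}
\bo_s=\tfrac12|\bD_s(\bar\lambda)|+O(u^2).
\end{equation}

The block $\bz_{-s}$ equals $\be_k$ on the $k$-th pair at $t=-s$, and has norm at most $\delta\Gamma$ elsewhere. Therefore
\[
w(\bz_{-s})=\bo_{-s}+O(\delta\Gamma),\qquad V\bbe_{-s}=-(s+\bar t)\,\bo_{-s}+O(\delta\Gamma).
\]
Substituting into (\ref{Z}) and using (\ref{small}), we obtain
\[
\frac{(\bZ_s(\bar\lambda))_{-s}}{2\delta}=\theta\,s\,\bze_{-s}+\theta_s\bo_{-s}+O(\delta\Gamma),
\]
where
\[
\theta=\frac\tau{4\delta},\qquad
\theta_s=\frac1{4\delta}\Big[\big(\tau-(s+a-\bar t)M_1\big)\frac{1+s\bar t}V+sM_1\Big].
\]
By (\ref{small}), these scalars satisfy
\begin{equation}\label{theta}
\theta=O(1),\qquad \theta_s=O(1),\qquad \theta_s=\theta\,\frac{1+s\bar t}V+O(|a|).
\end{equation}
Now apply $\hat\bC_s$, and use (\ref{PD}), (\ref{abs}), $\hat\bC_s(s\bze_{-s})=u\bb_s$ and $\Lambda\Gamma\delta=u^2$. Replacing $\hat\bC_s$ by $\bC_s$ costs $O(u\omega)$. The result is
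\begin{equation}\label{gate}
\bo_s=\big|\theta_s\bC_s\bo_{-s}+\theta u\bb_s\big|+O(u\omega+u^2).
\end{equation}

\paragraph{Step 5: the pairs carry little weight.}
For $s=+$, the two halves of the vector inside the absolute value in (\ref{gate}) differ by $\theta u\mathbf1$. Since $\omega\le1$, it follows that $\bo_+^1-\bo_+^2=O(\Lambda u)$, that is, $\bC_-\bo_+=O(\Lambda u)$. Now (\ref{gate}) with $s=-$ gives $\bo_-=O(\Lambda u)$, and then (\ref{gate}) with $s=+$ gives $\bo_+=O(\Lambda^2u)$. Hence
\begin{equation}\label{om}
\omega=O(\Lambda^2u).
\end{equation}

\paragraph{Step 6: the scalars are close to one.}
By (\ref{round}), (\ref{mom}), (\ref{small}) and $\tau H=3\theta$, the first five moments of $\bar\lambda$ are $(0,0,0,0,3\theta)+O(\delta)$. The total weights of $\bar\lambda$ at $t=-2,\ldots,2$ are therefore
\[
\tfrac\theta8\,(1,-4,6,-4,1)+O(\delta).
\]
The part of $\bar\lambda$ on the pairs has norm at most $\sum_s(\|\bP_s(\bar\lambda)\|+\|\bD_s(\bar\lambda)\|)$, which is $O(\Lambda^2u)$ by Step 4 and (\ref{om}). By (\ref{pos}) and $\theta\ge0$, the weighting $\bar w$ is within $O(\Lambda^2u)$ of the weighting $\frac\theta8(1,0,6,0,1)$ of the base nodes.

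Since $\bar w$ has total weight $1$, we get $\theta=1+O(\Lambda^2u)$. The weighting $\frac18(1,0,6,0,1)$ has mean $0$, variance $1$ and third moment $0$. So $\bar t$, $V-1$ and $a=w((t-\bar t)t^2)/V$ are all $O(\Lambda^2u)$. By (\ref{theta}) as displayed in Step 4, $\theta_s=1+O(\Lambda^2u)$.

\paragraph{Step 7: conclusion.}
Inserting Step 6 and (\ref{om}) into (\ref{gate}) gives $\bo_s=F_s(\bo_{-s})+O(\Lambda^5u^2)$. Since $F_-$ is $\Lambda$-Lipschitz, $\bo_-=F_-(F_+(\bo_-))+O(\Lambda^6u^2)$. By (\ref{comp}), the output $\bv=\bo_-^1/u$ satisfies
\[
\|\bv-\clip(\bA\bv+\bb)\|=O(\Lambda^6u)=O(c_*\epsilon).
\]
This is at most $\epsilon$ when $c_*$ is small enough. The construction and the decoding both take polynomial time, so Lemma \ref{fix} completes the proof. \qed

\section{Proof of Theorem \ref{lift}}

The matrix $\bx_i\bx_i'$ is symmetric with top left entry $1$, which gives the stated dimension. A point of positive halfspace depth is a convex combination of the data. Thus $\boldsymbol\Sigma\bB=\mathbf M$ is a system of weighted normal equations, and it is solvable. Let $\bB$ be a solution and let $\bU$ be arbitrary. The linear function
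\[
(\tilde{\boldsymbol\Sigma},\tilde{\mathbf M})\mapsto\langle\bU,\tilde{\mathbf M}-\tilde{\boldsymbol\Sigma}\bB\rangle
\]
vanishes at $(\boldsymbol\Sigma,\mathbf M)$, so it is nonnegative at $h$ or more data points. Its value at the $i$-th point is $\langle\bU,\bx_i\br_i'\rangle$. \qed

\section{Proof of Theorem \ref{bd}}

Norms are Euclidean from here on.

\paragraph{Part (i).} By Assumption \ref{gp}, there is $c>0$ such that, for every $\bB$, at most $p-1$ clean samples have $\|\bB'\bx_i\|<c\|\bB\|$. Once $c\|\bB\|>\max_i\|\by_i\|$, every other clean sample has
\[
\langle\bB,\bx_i\br_i'\rangle=(\bB'\bx_i)'\by_i-\|\bB'\bx_i\|^2<0.
\]
After $m\le h-p$ replacements, such a fit has depth at most $m+p-1<h$. By Theorem \ref{exist} it is not deepest.

\paragraph{Part (ii).} Consider the curve
\[
\bx(t)=(1,t,\ldots,t^{p-1}),\qquad y_1(t)=t^p,\qquad y_k(t)=t^{(k-1)p+1}\quad(k=2,\ldots,K).
\]
Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. For a fit $\bB$, let $f_k=y_k-(\bB'\bx)_k$. For a matrix $\bU$, let $u_k=(\bU'\bx)_k\in\mathcal P_{p-1}$ and $Q_{\bU}=\sum_ku_kf_k$. Then $Q_{\bU}(t)=\langle\bU,\bx\br'\rangle$ along the curve. Moreover $Q_{\bU}\in\mathcal P_{pK}$, and its coefficient of $t^{pK}$ is the entry $U_{p,K}$.

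\begin{lem}\label{poly}
There is $\eta\in(0,1/2)$, depending only on $N$, with the following property. For every $\bB$ there is $\bU$ with $U_{p,K}\ge0$ such that either
\begin{enumerate}
\item[(a)] $Q_{\bU}>0$ on all but one of the intervals $[j,j+\eta]$, $j=1,\ldots,N-1$, or
\item[(b)] $Q_{\bU}>0$ at all but at most $p$ real numbers.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose first that $f_1$ and $f_2$ are coprime. We claim that $\bU\mapsto Q_{\bU}$ is injective. If the largest $k$ with $u_k\ne0$ is at least $3$, then $u_kf_k$ has higher degree than all earlier terms. If instead $u_1f_1+u_2f_2=0$, then $f_1$ divides $u_2$, which forces $u_2=u_1=0$. This proves the claim.

The image is therefore a hyperplane of $\mathcal P_{pK}$, and it contains $t^{p-1}f_K$, which has degree $pK$. Its intersection with $\mathcal P_{pK-1}$ is a hyperplane of that $(N-1)$-dimensional space. It has an equation $\sum_{j=1}^{N-1}c_jQ(j)=0$. Choose $j^*$ to maximize $|c_j|$. The hyperplane contains a polynomial $Q$ with $Q(j)=1$ for $j\ne j^*$ and $|Q(j^*)|\le N$. The polynomials in $\mathcal P_{pK-1}$ with such values form a compact set that does not depend on $\bB$. So one $\eta$ gives (a) for all of them.

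Now suppose that the monic greatest common divisor $g$ of $f_1$ and $f_2$ has degree $j\ge1$, and write $f_k=gg_k$ for $k=1,2$. The map $(u_1,u_2)\mapsto u_1g_1+u_2g_2$ sends $\mathcal P_{p-1}^2$ into $\mathcal P_{2p-j}$. Its kernel is $\{(vg_2,-vg_1):\deg v\le j-2\}$, of dimension $j-1$. Its rank is then $2p-j+1$, so it is onto. Since $j\le p$, we can solve $u_1g_1+u_2g_2=g$. Setting the other $u_k$ to zero gives $Q_{\bU}=g^2$. This polynomial is monic of degree at most $pK$, so $U_{p,K}\ge0$, and (b) holds.
\end{proof}

Let $m=h-p+3$. Then $p-1\le n-m\le(N-1)(h+1)$. Take $n$ samples on the curve, at distinct positive values of $t$. Place $n-m$ of them in the intervals of Lemma \ref{poly}, with at most $h+1$ in each. Generalized Vandermonde matrices with distinct positive nodes are nonsingular, so the sample has both independence properties in the theorem.

Replace the other $m$ samples by copies of the outlier $(\bx(T),T^p\be_K)$, where $T$ is large. Some fit passes exactly through the outlier and through $p-1$ retained samples. Its depth is at least $m+p-1=h+2$.

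Now fix $R>0$ and a fit $\bB_0$ with $\|\bB_0\|\le R$. Take $\bU$ from Lemma \ref{poly} and increase $U_{p,K}$ slightly. Then $U_{p,K}>0$, and $\langle\bU,\bx_i\br_i'\rangle>0$ for all but at most $\max\{h+1,p\}=h+1$ retained samples. These finitely many strict inequalities persist for $\bB$ in a neighborhood of $\bB_0$. At the outlier,
\[
\langle\bU,\bx\br'\rangle=U_{p,K}T^{2p-1}+O_{\bU,R}(T^{2p-2}),
\]
uniformly over $\|\bB\|\le R$, and this is positive for large $T$. So $-\bU$ shows that every such $\bB$ in the neighborhood has depth at most $h+1$.

Finitely many neighborhoods cover the ball of radius $R$. For large $T$, the ball therefore contains no deepest fit. Since $R$ was arbitrary, $m^*\le m$. \qed

\section{Proof of Theorem \ref{exist}}

Let $h=\lceil n/N\rceil$ and
\[
\mathcal C(\bB)=\bigcap_{|S|=h-1}\mathrm{conv}\{\bx_i(\by_i-\bB'\bx_i)':i\notin S\}.
\]
Since $N(h-1)<n$, any $N$ of these convex hulls have a common point. By Helly's theorem in dimension $N-1$, the compact convex set $\mathcal C(\bB)$ is nonempty. The correspondence $\mathcal C$ is locally bounded and has a closed graph. Every $\bG\in\mathcal C(\bB)$ satisfies $\langle\bB,\bG\rangle\le Y\triangleq\max_i\|\by_i\|^2/4$.

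Fix $\rho>0$, and let $\Pi$ be the projection onto a centered ball of radius $R$, where $\rho R^2>Y$. Apply Kakutani's theorem to
\[
(\bB,\bG)\mapsto\{\Pi(\bB+\bG-\rho\bB)\}\times\mathcal C(\bB)
\]
on the product of this ball and a sufficiently large one. At a fixed point, $\bG-\rho\bB$ lies in the outer normal cone of the ball at $\bB$. On the boundary we would have $\langle\bB,\bG-\rho\bB\rangle<0$, which is impossible. So $\bB$ is interior and $\rho\bB\in\mathcal C(\bB)$.

In particular, $\bB$ solves a weighted ridge regression. By Cramer's rule and the Cauchy--Binet formula, its $k$-th column is a convex combination of solutions of nonsingular $p\times p$ subsystems of the equations $\bx_i'\bb=y_{ik}$ and $b_j=0$. These finitely many solutions depend neither on $\rho$ nor on the weights. Letting $\rho\to0$ along a convergent subsequence gives a fit with $\mathbf0\in\mathcal C(\bB)$. No $\bU$ can then make $\langle\bU,\bx_i\br_i'\rangle$ negative for all $i$ outside a set of size $h-1$. Hence $\dep(\bB)\ge h$. \qed

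\end{document}
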